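# The Reliability Function of Active De-anonymization in Random Networks with Imperfect Identity Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker tries to identify one of $m$ social network users by querying the victim's group memberships. The membership graph has i.i.d. edges of fixed density, the scan or the responses are noisy, and identity queries are noisy or unavailable. We determine, to first order, the expected number of queries needed for error probability $m^{-\kappa}$, $\kappa>0$. The result holds for a class of victim distributions containing the uniform one, when the number of groups $n$ satisfies $\log m\ll n\le\exp(m^{o(1)})$. The converse covers all adaptive attacks, including those which inspect the whole scanned graph and repeat queries. For a uniform victim, edge density $1/2$, symmetric scan noise, noiseless responses and no identity queries, the optimal error exponent is Forney's decision feedback exponent $E_{sp}(R)+C-R$. This is at most half of the bound given by the analogy with feedback coding. In the same setting with $\log n=m^{\alpha+o(1)}$, $0<\alpha<1$, the optimal exponent is the smaller of Burnashev's exponent and $E_{sp}((1-\alpha)R)+C-R$.

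## I. Introduction

A website that can probe a visitor's browser history learns something about the social network groups she belongs to. Wondracek et al. [2] showed that such answers, compared with a scan of the public membership lists, often reveal who she is. The threat to privacy depends on how many queries this takes and on how sure the attacker can be of the result.

Shirani, Garg and Erkip [3], [1] gave a stochastic model of this attack. Their information threshold strategy (ITS) [1] queries groups in a fixed order until one user's information value exceeds $\log(1/\epsilon)$. That user is wrong with probability at most $\epsilon$, and the expected number of queries is at most
$$\frac{H(J)+\log(1/\epsilon)}{I(U;Y)}+O(1).\tag{1}$$
Here $J$ is the victim, $U$ is an entry of the scan and $Y$ is the corresponding response. In [1] a noiseless identity query then removes all error. The later works [4], [5] drop identity queries, impose an error probability, and prove bounds of the same type for other graph models.

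The converse argument in [1] views an attack as a variable-length code with feedback. For a uniform victim and a binary symmetric channel, Burnashev's theorem [6] then gives the lower bound $\log m/C+\log(1/\epsilon)/C_1$ to first order, where $C$ is the capacity and $C_1>C$ is the divergence between the two output laws. The general lower bound of Naghshvar and Javidi for active hypothesis testing [7, Thm. 2] has the same form. When $\epsilon$ is polynomially small in $m$, these bounds differ from (1) in the leading term.

In this work we close that gap, for fixed edge and noise laws and for identity queries that are noisy or absent. For $\log m\ll n\le\exp(m^{o(1)})$ and regular victim distributions, Theorems 1 and 2 give the optimal cost as the value of an explicit optimization problem. Theorem 3 treats larger numbers of groups under symmetric scan noise.

The table lists the resulting error exponents. It assumes a uniform victim, edge density $1/2$, no identity queries and one source of symmetric noise with crossover probability $\delta$. The rate $R$ is $\log m$ divided by the expected number of queries. The sphere packing exponent $E_{sp}$ and the Gilbert–Varshamov distance $\delta_{GV}$ are defined in Section IV.

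| Setting | Exponent | $\delta=0.1$, $R=C/2$ |
|---|---|---|
| ITS guarantee (1) | $C-R$ | 0.184 |
| Optimum, scan noise, $\log n=m^{o(1)}$ | $E_{sp}(R)+C-R$ | 0.234 |
| Optimum, response noise, $\log n=m^{o(1)}$, $R\le(1-2\delta)C$ | $C_1\delta_{GV}(R/(1-2\delta))$ | 0.307 |
| Optimum, scan noise, $\log n=m^{\alpha+o(1)}$, $0<\alpha<1$ | $\min\{C_1(1-R/C),\,E_{sp}((1-\alpha)R)+C-R\}$ | depends on $\alpha$ |
| Feedback coding bound | $C_1(1-R/C)$ | 0.879 |

The reason for the gap is as follows. To confirm a candidate, a feedback code sends a symbol on which that candidate differs from every other message. An attacker must choose among $n$ random groups, so it can oppose the candidate to only about $\log n$ rivals at once. We show that every much larger population of rivals behaves as it would in a random code, whatever the strategy.

The closest earlier results concern a fixed order of symbols. Forney [8] showed that decision feedback achieves $E_{sp}(R)+C-R$, so the achievability of the second row is his. Ginzach, Merhav and Sason [9] found the exact random coding exponent of stop-feedback codes on the binary symmetric channel. Our converses also allow the symbols to be selected and read again adaptively.

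Several tools are borrowed. Counting rivals by likelihood is the random energy method [10], [11]. Searching and then confirming goes back to [6], [12], and is used for noisy search in [7], [13]. Our query plans are occupation measures, which were applied to feedback exponents in [14].

Section II states the model, Section III gives the attack, Section IV gives the converses and closed forms, and Section V concludes. The proofs are in the Appendix.

## II. Problem Formulation

Logarithms are natural, $[m]=\{1,\dots,m\}$ and $L=\log m$. "Whp" means with probability tending to one as $m\to\infty$.

**Definition 1.** For each user $j\in[m]$ and group $g\in[n]$, the bit $Z_{jg}$ is the true membership and $U_{jg}$ is the scanned one. The pairs $(U_{jg},Z_{jg})$ are i.i.d. with law $P_{U,Z}$. Write $p$ for the law of $U$, and $U_j$ for row $j$ of the scan $\mathbf U$. The victim $J$ is independent of these pairs, with $P_J(1)\ge\dots\ge P_J(m)$ and entropy $H$.

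**Definition 2.** A group membership (GM) query about $g$ returns $Z_{Jg}$ through a binary channel $P^{GM}$. A user identity (UID) query about $j$ returns $\mathbb 1(J=j)$ through a binary channel $P^{UID}$. The channel noise is drawn afresh for each query.

**Definition 3.** An attack strategy chooses each query using $\mathbf U$, the past responses and a random seed. It stops after $Q<\infty$ queries and outputs $\hat J$. We write $\bar Q(\epsilon)$ for the infimum of $\mathbb E(Q)$ over strategies with $P(\hat J\ne J)\le\epsilon$. Both quantities are averaged over the graphs.

The laws $P_{U,Z}$, $P^{GM}$ and $P^{UID}$ are fixed, and $\epsilon=m^{-\kappa}$ for a fixed $\kappa>0$. Put
$$I=I(U;Y),\qquad D=D_{KL}\big(P^{UID}(\cdot|1)\,\|\,P^{UID}(\cdot|0)\big),$$
where $Y$ is one GM response. The case $D=0$ is the same as having no UID queries. We use three assumptions.

- **(A1)** $I>0$. All entries of $P^{UID}$ are positive, and so are all entries of at least one of $P_{Z|U}$ and $P^{GM}$.
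- **(A2)** $n/L\to\infty$ and $\log n=m^{o(1)}$.
- **(A3)** $(\log P_J(J)+H)/L\to0$ in probability. For a fixed $a\ge 0$, $P_J(k)\ge k^{-a}P_J(1)$ for all $k$.

Assumption (A3) holds for the uniform law and for Zipf laws with any fixed exponent other than one.

## III. The Search-and-Confirm Strategy

The *history* $h_g$ of group $g$ is the string of responses received about it so far. Given the victim's scanned entry $u$, repeated queries return the string $h$ with probability
$$W_u(h)=\sum_z P_{Z|U}(z|u)\prod_{i\le|h|}P^{GM}(h_i|z).$$
By (A1), $W_0$ and $W_1$ vanish on the same strings, and we discard those strings. Write $W_u(y|h)=W_u(hy)/W_u(h)$.

**Definition 4.** For $s\in[0,1]$, let
$$\phi_s(u,h)=-\log\sum_v p(v)\Big(\frac{W_v(h)}{W_u(h)}\Big)^{s},\qquad d_s(u,h)=\sum_yW_u(y|h)\phi_s(u,hy)-\phi_s(u,h).$$

The function $\phi_1$ is the information density. The *information value* of user $j$, as in [1], is
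$$\imath(j)=\log P_J(j)+\sum_g\phi_1(U_{jg},h_g).$$
Values $s<1$ account for rare rivals whose rows happen to fit the responses well.

**Definition 5.** A *plan* $\pi=(b,c_0,c_1,w)$ consists of a number $w\ge0$ and three nonnegative, finitely supported functions of histories. Each function is nonincreasing when a history is extended, and $b\le\min(c_0,c_1)$. Define
$$T(\pi)=w+\sum_{u,h}p(u)W_u(h)c_u(h),\qquad \Gamma(\pi)=\sum_{u,h}p(u)W_u(h)b(h)d_1(u,h),$$
$$\Phi_\pi(s)=swD+\sum_{u,h}p(u)W_u(h)c_u(h)d_s(u,h),\qquad \Psi_\pi(r)=\sup_{0<s\le1}\frac{\Phi_\pi(s)-r}{s}.$$

A plan specifies an attack with three steps.

1. **Search.** For $g=1,2,\dots$, query group $g$ as long as $g\le b(h_g)$. Let $j^*$ maximize the information value.
2. **Confirm.** For each $g$, set $u=U_{j^*g}$ and go on querying $g$ as long as $g\le c_u(h_g)$. Send $\lfloor w\rfloor$ UID queries about $j^*$.
3. **Decide.** Output $j^*$ if its posterior probability is at least $1-\epsilon/2$. Otherwise query $O(L)$ reserved groups once each, and output the maximum likelihood user for those responses alone.

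Here $T$ is the typical cost and $\Gamma$ is the information gathered during the search. The total likelihood of $e^r$ rivals, relative to the victim, ends up near $e^{-\Psi_\pi(r)}$.

**Definition 6.** Let $\lambda_k=H+\log(P_J(k)/\epsilon)$. A plan is *feasible* if
$$\Gamma(\pi)\ge H\quad\text{and}\quad\Psi_\pi(\log k)\ge\lambda_k\ \text{ for all }k\in[m].\tag{2}$$
Let $T^*$ be the infimum of $T(\pi)$ over feasible plans.

**Theorem 1.** Under (A1)–(A3), $\bar Q(\epsilon)\le T^*+o(\log m)$.

*Proof.* See Appendix B.

**Remark 1.** To *pad* a plan by $t$ is to add $t$ to $b(\emptyset)$, $c_0(\emptyset)$ and $c_1(\emptyset)$. This adds $t$ to $T$, adds $tI$ to $\Gamma$, and adds $t\phi(s)$ to $\Phi_\pi(s)$, where
$$\phi(s)=\sum_up(u)d_s(u,\emptyset).$$
The function $\phi$ is concave with $\phi(0)=0$ and $\phi(1)=I$, so $\phi(s)\ge sI$. Padding therefore raises the left side of every constraint in (2) by at least $tI$. Since $kP_J(k)\le1$, the zero plan padded by $(H+\log(1/\epsilon))/I$ is feasible. This recovers (1) to first order.

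## IV. Converse Theorems and the Reliability Function

Our main result is that no attack improves on the best plan to first order.

**Theorem 2.** Assume (A1)–(A3). For every sequence of strategies with error probability at most $\epsilon$, and every $\eta>0$,
$$P(Q\ge T^*-\eta\log m)\to1.$$
Consequently $\bar Q(\epsilon)=T^*+o(\log m)$.

*Proof.* See Appendix C.

**Definition 7.** For uniform $J$, the *reliability function* $E(R)$ is the supremum of the numbers $E>0$ such that $\limsup_m\bar Q(m^{-E/R})/\log m\le1/R$.

Fix $0<\delta<1/2$ and let $h_b$ be the binary entropy. Put
$$\theta=\log\frac{1-\delta}{\delta},\qquad C=\log2-h_b(\delta),\qquad C_1=(1-2\delta)\theta.$$
Let $\delta_{GV}(R)\in[0,1/2]$ solve $h_b(x)=\log2-R$. Let $E_{sp}(R)$ be the binary divergence $D_{KL}(\delta_{GV}(R)\|\delta)$.

We single out two models, both with $p(1)=1/2$ and $D=0$. Under *symmetric scan noise*, $P_{Z|U}$ is a BSC($\delta$) and $P^{GM}$ is noiseless. Under *symmetric response noise*, $Z=U$ and $P^{GM}$ is a BSC($\delta$).

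**Corollary 1.** Assume (A1), (A2) and $D=0$.

(i) If $J$ is uniform and $P^{GM}$ is noiseless, then for $0<R<I$,
$$E(R)=\sup_{0<s\le1}\frac1s\Big[\frac RI\phi(s)+\Big(1-\frac RI\Big)\max_ud_s(u,\emptyset)-R\Big].$$
Under symmetric scan noise this equals $E_{sp}(R)+C-R$.

(ii) If $J$ is uniform, then under symmetric response noise,
$$E(R)=C_1\,\delta_{GV}\Big(\frac R{1-2\delta}\Big),\qquad0<R\le(1-2\delta)C.$$

(iii) If $P_J(k)\propto k^{-a}$ with $a>1$, and $\kappa\le a$, then under symmetric scan noise,
$$\bar Q(\epsilon)=\frac{\log(1/\epsilon)}{a\,\phi(1/a)}+o(\log m).$$

*Proof.* See Appendix D.

**Remark 2.** The function $E_{sp}(R)+C-R$ is convex, equals $C_1/2$ at $R=0$ and vanishes at $R=C$. It is therefore at most half of Burnashev's exponent $C_1(1-R/C)$. Its ratio to the ITS exponent $C-R$ tends to one as $R\to C$.

For unbalanced graphs, taking $s=1$ in (i) improves the ITS exponent $I-R$ by a factor of at least $d_1(1,\emptyset)/I$. This factor is unbounded as $p(1)\to0$ with $P_{Z|U}$ fixed.

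In (ii), the optimal confirmation repeats each query until a strict majority of its answers agrees with the candidate. In (iii), the entropy is bounded for every $a$, yet the leading term depends on $a$. So the entropy alone does not determine the first-order cost.

We next ask how many groups are needed for the feedback bound to be attained. That bound is the following.

**Lemma 1** (Burnashev [6])**.** A variable-length feedback code for the BSC($\delta$) with $m$ equiprobable messages and error probability at most $\epsilon'$ has expected length at least
$$\frac{\log m}{C}+\frac{\log(1/\epsilon')}{C_1}-o\big(\log(m/\epsilon')\big)\qquad\text{as }\epsilon'\to0.$$

**Theorem 3.** Let $J$ be uniform and $\log n=m^{\alpha+o(1)}$ with $0<\alpha<1$. Under symmetric scan noise, for $0<R<C$,
$$E(R)=\min\Big\{C_1\Big(1-\frac RC\Big),\ E_{sp}\big((1-\alpha)R\big)+C-R\Big\}.$$

*Proof.* See Appendix E.

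For each $\alpha\in(0,1)$, Burnashev's exponent is thus attained at rates near capacity and missed at rates near zero.

## V. Conclusion

Under (A1)–(A3), we have found the first-order cost of de-anonymization with polynomially small error probability. The exponent guaranteed by the ITS can be improved, by an unbounded factor for unbalanced graphs. Under symmetric scan noise, a uniform victim and (A2), no attack exceeds half of the feedback coding exponent. Edge densities that vanish with $m$ remain open, as does the analogue of Theorem 3 when repeated queries are informative.

## Appendix

### A. Preliminaries

Let $p_{\min}=\min_up(u)$ and $\tau=\lceil AL\rceil$. Except in Appendix E, we take $A=1+(1+\kappa)/I$, so that $T^*+1\le\tau$ by Remark 1.

By (A1) there is a constant $B$ with $|\log(W_1(h)/W_0(h))|\le B|h|$. Hence
$$|\phi_s(u,h)|\le sB|h|,\qquad\phi_s(u,h)\le\log\frac1{p_{\min}},\qquad\sum_{|h|=K}W_u(h)e^{-\phi_s(u,h)}\le1,\tag{3}$$
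the last by Hölder's inequality. By (A3), $\lambda_k=O(L)$ uniformly in $k$.

Write $h|_K$ for $h$ cut to at most $K$ symbols, and put $\beta_K=(\log(K/p_{\min})+2)/K$. The first lemma says that long histories are of little use.

**Lemma 2.** Let $\nu$ be a finitely supported measure on pairs $(u,h)$ with $\sum\nu(u,h)|h|\le\tau$. Suppose that for each $u$ and each $h$ of length $K$, the pairs $(u,h')$ with $h'|_K=h$ have mass at most $\tau W_u(h)+\zeta$. Then for all $s\in[0,1]$,
$$\sum\nu(u,h)\big[\phi_s(u,h)-\phi_s(u,h|_K)\big]\le\tau\beta_K+O_K(\zeta).$$

*Proof.* Only histories longer than $K$ contribute, and their mass is at most $\tau/K$. By (3) and the inequality $x\le\log K+e^x/K$, the bracket is at most $\log(K/p_{\min})+e^{-\phi_s(u,h|_K)}/K$. By the hypothesis and (3), the last term sums to at most $2\tau/K+O_K(\zeta)$. ∎

For a plan and $h\ne\emptyset$, put
$$\nu_\pi(u,h)=p(u)W_u(h)\big(c_u(h^-)-c_u(h)\big),$$
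where $h^-$ omits the last symbol of $h$. By telescoping, $(u,h)$ and its extensions have total mass $p(u)W_u(h)c_u(h^-)\le T(\pi)W_u(h)$. It follows that
$$T(\pi)=w+\sum\nu_\pi(u,h)|h|,\qquad\Phi_\pi(s)=swD+\sum\nu_\pi(u,h)\phi_s(u,h).\tag{4}$$
In particular $\Phi_\pi(s)=O(sT(\pi))$. The same representation holds for $\Gamma$, with $b$ in place of $c_u$, $s=1$ and $w=0$.

To *truncate* a plan is to set $b,c_0,c_1$ to zero for $|h|\ge K$. If $T(\pi)\le\tau$, Lemma 2 shows that truncation lowers $\Gamma(\pi)$ and each $\Phi_\pi(s)$ by at most $\tau\beta_K$.

**Lemma 3.** For each $\eta>0$ there are $\gamma,\beta\in(0,1)$ such that the following holds for large $m$. Suppose $T(\pi)\le\tau$ and $\Gamma(\pi)\ge H-\beta L$. Suppose also that for each $k\in[m^\gamma,m]$, some $s\in(0,1]$ satisfies
$$\Phi_\pi(s)\ge\log k+s\lambda_k-\beta L.\tag{5}$$
Then $\pi$ padded by $\eta L$ is feasible.

*Proof.* Choose $\gamma$ with $a\gamma<\eta I/2$, and let $k_0=\lceil m^\gamma\rceil$. There is a constant $A_1\ge1$ with $\Phi_\pi(s)-s\lambda_k\le A_1sL$. Put $s_0=\gamma/(2A_1)$ and $\beta=\min(\gamma,s_0\eta I)/2$.

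Then (5) forces $s\ge s_0$, so $\Psi_\pi(\log k)\ge\lambda_k-\eta IL/2$ for $k\ge k_0$. For $k<k_0$ we have $\Psi_\pi(\log k)\ge\Psi_\pi(\log k_0)$, and (A3) gives $\lambda_k\le\lambda_{k_0}+a\log k_0$. Every constraint in (2) thus fails by at most $\eta IL$, and Remark 1 applies. ∎

Finally we describe the posterior at the end of a run. Let $\Lambda$ be the sum of $\log(P^{UID}(y|1)/P^{UID}(y|0))$ over the responses to UID queries about $J$. For a row $v\in\{0,1\}^n$, define
$$S(v)=-\Lambda+\sum_g\log\frac{W_{v_g}(h_g)}{W_{U_{Jg}}(h_g)},\qquad\hat\Phi(s)=s\Lambda+\sum_g\phi_s(U_{Jg},h_g).$$
Define $\hat\Psi$ from $\hat\Phi$ as in Definition 5. For a fresh row $V\sim p^n$,
$$\mathbb E_V\,e^{sS(V)}=e^{-\hat\Phi(s)}.\tag{6}$$
Let $\Omega$ be the posterior probability of all users other than $J$, divided by that of $J$. A user $j\ne J$ who appears in no UID query contributes $e^{S(U_j)}P_J(j)/P_J(J)$ to $\Omega$.

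### B. Proof of Theorem 1

Fix $\eta>0$ and take a feasible plan of cost at most $T^*+1$. Truncate it at a constant $K$ large enough for Lemma 3 to apply, and then pad by $2\eta L$. The resulting plan $\pi$ has cost at most $T^*+2\eta L+1$ and satisfies (2) with slack $\eta IL$. Its attack uses $O(L)$ groups and always makes $O(L)$ queries.

*Error probability.* Accepting $j^*$ contributes at most $\epsilon/2$. With $t$ reserved groups, the Bhattacharyya bound limits the error of the fallback decision to
$$m\Big(\sum_y\Big(\sum_up(u)\sqrt{W_u(y)}\Big)^2\Big)^t.$$
The base is less than one because $I>0$. So some $t=O(L)$ makes this at most $\epsilon/2$.

*Search.* After Step 1, $\sum_g\phi_1(U_{Jg},h_g)$ is a sum of $O(L)$ independent bounded terms with mean $\Gamma(\pi)+O_K(1)$. By (A3), $\imath(J)\ge\eta IL/2$ whp. The other rows are independent of the responses, so $\mathbb E\sum_{j\ne J}e^{\imath(j)}\le1$. Hence $j^*=J$ whp.

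*Confirmation.* We may therefore analyze the run in which Step 2 uses $J$ in place of $j^*$. In that run the groups evolve independently, and the other rows remain independent of the responses. By Hoeffding's inequality, whp the number of groups ending in each state $(u,h)$, $h\neq\emptyset$, is $\nu_\pi(u,h)+O(L^{2/3})$, and $\Lambda=wD+O(L^{2/3})$. By (3) and (4), the first two steps then use $T(\pi)+o(L)$ queries, and
$$\hat\Phi(s)\ge\Phi_\pi(s)-s\cdot o(L)\quad\text{for all }s.$$

Take $\gamma$ and $k_0$ as in Lemma 3. Put $k_i=2^ik_0$ for those $i$ with $k_i\le m$. Split the users other than $J$ into the blocks $[1,2k_0)$ and $[k_i,2k_i)$, $i\ge1$. Block $i$ has at most $2k_i$ users, each of prior probability at most $k_0^aP_J(k_i)$.

The supremum defining $\Psi_\pi(\log k_i)$ is attained at some $s_i$ bounded away from zero. Indeed $\Phi_\pi(s)/s=O(L)$, $\log k_i\ge\gamma L$, and the value at $s=1$ is at least $-O(L)$. By (6) and the subadditivity of $x^{s_i}$, averaging over the rivals' rows gives
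$$\mathbb E\Big(\sum_{j\in\text{block }i}e^{S(U_j)}\Big)^{s_i}\le2k_ie^{-\hat\Phi(s_i)}.$$
Apply Markov's inequality with factor $L^2$ to each of the $O(L)$ blocks. Whp every block sum is at most $\exp(-\Psi_\pi(\log k_i)+o(L))$. The slack in (2) and (A3) now give
$$\Omega\le k_0^a\,\epsilon\,e^{-\eta IL+o(L)}\le\epsilon/2.$$
So the candidate is accepted whp, and $\mathbb E(Q)\le T^*+2\eta L+o(L)$. Since $\eta$ is arbitrary, the theorem follows. ∎

### C. Proof of Theorem 2

Proposition 1 shows that many rivals survive any sequence of queries. Proposition 2 shows that the queries cannot favor the victim's entries until the search is essentially over. We then read a nearly feasible plan off the query counts.

A *transcript* is a sequence of at most $\tau$ query–response pairs. Put
$$M=L^3\log(n+m).$$
There are $\exp(O(M/L^2))$ transcripts, and (A2) gives $\log M=o(L)$. Runs with $Q>\tau$ already satisfy the theorem. In this appendix, "whp" means that the probability that $Q\le\tau$ and the assertion fails tends to zero.

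**Proposition 1.** Fix $\gamma>0$ and any constant $A$. Assume (A1) and (A3), but not necessarily (A2). Whp, at time $Q$,
$$\hat\Psi\big(\log(k/M)\big)\ge\lambda_k+\log M-o(L)\quad\text{uniformly for }k\in[Mm^\gamma,m].\tag{7}$$

*Proof.* A transcript defines at most $2^\tau$ nonempty sets of the form $\mathcal A=\{v:\prod_gW_{v_g}(h_g)\ge c\}$. Suppose $kp^n(\mathcal A)\ge M$. By the Chernoff bound, at least $kp^n(\mathcal A)/2$ of the first $k$ rows lie in $\mathcal A$, except with probability $e^{-M/8}$. By a union bound, whp this holds for all transcripts, all such sets and all $k$. It then holds for the transcript the attacker produces, however that was chosen.

Fix that transcript, $J$ and $k$. By (6),
$$P_s(v)=p^n(v)e^{sS(v)+\hat\Phi(s)}$$
is a product probability measure. Let $\bar S_s$ be the mean of $S$ under $P_s$, and put $\chi(s)=s\bar S_s+\hat\Phi(s)$. The function $\chi$ is continuous, and $\chi(s)=O(sL)$ because $S=O(L)$.

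Let $r=\log(k/M)-2L^{2/3}$, which is at least $\gamma L/2$. Take $s=1$ if $\chi(1)\le r$, and otherwise take $s\in(0,1)$ with $\chi(s)=r$. In both cases $s$ is bounded away from zero, $\chi(s)\le r$, and
$$\bar S_s-\chi(s)=-r-\frac{\hat\Phi(s)-r}{s}.\tag{8}$$

A group with $|\log(W_1(h_g)/W_0(h_g))|=\omega$ adds at most $\omega^2e^{-s\omega}/p_{\min}\le1/(s^2p_{\min})$ to the $P_s$-variance of $S$. This variance is therefore $O(L)$. By Chebyshev's inequality, $P_s(|S-\bar S_s|\le L^{2/3})\ge1/2$.

The set $\mathcal A=\{S\ge\bar S_s-L^{2/3}\}$ has the form above, and changing measure gives
$$kp^n(\mathcal A)\ge\tfrac12ke^{-\chi(s)-L^{2/3}}\ge M.$$
Discard $J$ and all users who appear in UID queries, at most $\tau+1\le M/4$ users. At least $kp^n(\mathcal A)/4$ of the first $k$ users remain with rows in $\mathcal A$. Their contribution to $\Omega$, together with (8), gives
$$\log\frac{\Omega\,P_J(J)}{P_J(k)}\ge\log k-\chi(s)+\bar S_s-o(L)\ge\log M-\hat\Psi\big(\log(k/M)\big)-o(L).$$

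The posterior probability that $\hat J$ is wrong has mean at most $\epsilon$. So with probability at least $1-\epsilon-1/L$, we have $\hat J=J$ and $\Omega\le2\epsilon L$. With (A3), this proves (7). ∎

Fix $K$. Among the first $t$ queries, let $N_t(u,h)$ count those addressed to a group with $U_{Jg}=u$ and current history $h$. Put $p(u|h)=p(u)W_u(h)/\sum_vp(v)W_v(h)$. Call time $t$ *balanced* if
$$\big|N_t(u,h)-p(u|h)\big(N_t(0,h)+N_t(1,h)\big)\big|\le L^{2/3}\quad\text{for all }u\text{ and }|h|<K.$$
Let $\sigma\ge0$ be the first time at which $\imath(J)>-\log M$, with $\sigma=\infty$ if there is none.

**Proposition 2.** Whp, $\sigma\le Q$ and every time $t<\sigma$ is balanced.

*Proof.* For a transcript $x$ and a row $v$, let
$$q(x|v)=\prod_gW_{v_g}(h_g)\prod_{\text{UID responses }y}P^{UID}(y|0),\qquad\bar q(x)=\mathbb E_Vq(x|V).$$
Put $\xi_j(x)=P_J(j)q(x|U_j)/\bar q(x)$. This is $e^{\imath(j)}$ evaluated at $x$.

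Given $\mathbf U$ and the seed, the strategy is a decision tree. Let $\mathcal T$ be its set of nodes of depth at most $\tau$. The weights $\bar q$ sum to at most one at each depth, so $\sum_{x\in\mathcal T}\bar q(x)\le\tau+1$. If $x\in\mathcal T$ contains no UID query about $j$, then
$$P(J=j,\ x\text{ is reached}\mid\mathbf U,\text{seed})=\bar q(x)\xi_j(x).\tag{9}$$

Each node names at most one user, either in its next query or as its output. By (9), the probability that $J$ is first named at a node of $\mathcal T$ with $\xi_J\le1/M$ is at most $(\tau+1)/M$. A correct output names $J$. So whp $\sigma\le Q$, and none of the first $\sigma$ queries is a UID query about $J$.

Let $F(x,v)$ indicate that the length of $x$ is the first unbalanced time when the victim's row is $v$. For fixed $x$, the variables
$$X_j=\xi_j(x)F(x,U_j)\,\mathbb 1(\xi_j(x)\le1/M)$$
are independent and lie in $[0,1/M]$. Thus $\mathbb Ee^{MX_j}\le e^{2M\mathbb EX_j}$. Except with probability $\exp(-ML^{-3/2})$, it follows that
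$$\sum_jX_j\le\frac{2\,\mathbb E_V[q(x|V)F(x,V)]}{\bar q(x)}+L^{-3/2}.$$
By a union bound, whp $\mathbf U$ satisfies this for every transcript.

Fix such a scan and the seed. Consider the event that a first unbalanced time occurs within $\tau$ steps, before $\sigma$, and before any UID query about $J$. By (9), its probability is at most
$$2\sum_{x\in\mathcal T}\mathbb E_V[q(x|V)F(x,V)]+(\tau+1)L^{-3/2}.$$
The sum is the probability of an unbalanced time when the fixed tree $\mathcal T$ is run against an outsider. The outsider has a fresh row $V$, and the correct answer to every UID query is no.

In that experiment, fix $h$ and reveal $V_g$ whenever group $g$ is queried at history $h$. This happens at most once per group. Given the transcript and the revealed entries, the other entries are independent with laws $p(\cdot|h_g)$. The imbalance at $h$ is therefore a martingale with increments at most one in absolute value. By Azuma's inequality the sum is $o(1)$, uniformly in $\mathcal T$. ∎

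*Construction of a plan.* Given $\eta$, take $\gamma$ and $\beta$ from Lemma 3. Choose $K$ with $A\beta_K<\beta/2$.

Let $N_t(u,h,y)$ count those of the $N_t(u,h)$ queries that were answered $y$. Given $\mathbf U$, $J$ and the past, each such answer has law $W_u(\cdot|h)$. By Azuma's inequality, whp for all $t\le Q$ and $|h|<K$,
$$N_t(u,hy)\le N_t(u,h,y)=W_u(y|h)N_t(u,h)+O(L^{2/3}).\tag{10}$$
Likewise $\Lambda=wD+O(L^{2/3})$, where $w$ is the number of UID queries about $J$.

Put $\tilde N_t(u,h)=N_t(u,h)/(p(u)W_u(h))$. For $|h|<K$, with $h'$ ranging over the prefixes of $h$ including $h$, define
$$c_u(h)=\min_{h'}\tilde N_Q(u,h'),\qquad b(h)=\min_u\min_{h'}\tilde N_\sigma(u,h').$$
Set these functions to zero for $|h|\ge K$. Since $\sigma\le Q$, this defines a plan $\pi=(b,c_0,c_1,w)$, and $T(\pi)\le Q$.

By (10), extending $h$ raises $\tilde N_t(u,h)$ by at most $O_K(L^{2/3})$. By Proposition 2, $\tilde N_\sigma(0,h)$ and $\tilde N_\sigma(1,h)$ differ by $O_K(L^{2/3})$. So for both values of $u$ and all $|h|<K$,
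$$c_u(h)=\tilde N_Q(u,h)-o(L),\qquad b(h)=\tilde N_\sigma(u,h)-o(L).\tag{11}$$

For $t\in\{\sigma,Q\}$, consider the counting measure of the pairs $(U_{Jg},h_g)$ at time $t$. Iterating (10) shows that it satisfies Lemma 2 with $\zeta=O_K(L^{2/3})$. Telescoping along each history and using (10) again,
$$\begin{aligned}\sum_g\phi_s(U_{Jg},h_g)&\le\sum_{u,\,|h|<K,\,y}N_t(u,h,y)\big[\phi_s(u,hy)-\phi_s(u,h)\big]+\tau\beta_K+o(L)\\&=\sum_{u,\,|h|<K}N_t(u,h)d_s(u,h)+\tau\beta_K+o(L),\end{aligned}$$
uniformly in $s$.

At $t=\sigma$ and $s=1$, the left side is at least $H-o(L)$, by (A3) and the definition of $\sigma$. So (11) gives $\Gamma(\pi)\ge H-\beta L$.

At $t=Q$, (11) gives $\Phi_\pi(s)\ge\hat\Phi(s)-\tau\beta_K-o(L)$ for all $s$. Apply Proposition 1 with $\gamma/2$ and recall that $\log M=o(L)$. For each $k\ge m^\gamma$, some $s\in(0,1]$ then has $\hat\Phi(s)\ge\log k+s\lambda_k-o(L)$. This gives (5).

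Lemma 3 now shows that $T^*\le Q+\eta L$ whp. Since $T^*=O(L)$, the bound on $\mathbb E(Q)$ follows, and Theorem 1 matches it. ∎

### D. Proof of Corollary 1

For uniform $J$, (2) reduces to $\Gamma(\pi)\ge L$ and $\Psi_\pi(L)\ge\kappa L$. Scale plans by $R/L$. By Theorem 2, a number $E$ is admissible in Definition 7 exactly when
$$\inf\{T(\pi):\Gamma(\pi)\ge R,\ \Psi_\pi(R)\ge E\}\le1.$$

Let $f(s)=-\log((1+e^{-\theta s})/2)$ for real $s$. It is concave, with $f(0)=0$ and $f(s)\le\theta s/2$. Also $f(s)=\min_x[s\theta x+\log2-h_b(x)]$, with minimizer $x=1/(1+e^{\theta s})$. As $s$ ranges over $(0,1]$, this minimizer ranges over $[\delta,1/2)$. Therefore
$$\max_{0<s\le1}\frac{f(s)-R}{s}=\theta\,\delta_{GV}(R),\qquad0<R\le C.\tag{12}$$
Expanding the divergence gives
$$\theta\big(\delta_{GV}(R)-\delta\big)=E_{sp}(R)+C-R.\tag{13}$$

(i) Here $d_s(u,h)=0$ for $h\ne\emptyset$, so $\Gamma(\pi)\ge R$ means $b(\emptyset)\ge R/I$. Since $c_u\ge b$,
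$$\Phi_\pi(s)\le\frac RI\phi(s)+\Big(T(\pi)-\frac RI\Big)\max_ud_s(u,\emptyset).$$
Equality holds when $b(\emptyset)=R/I$ and all remaining cost goes to $c_u(\emptyset)$ for a maximizing $u$. By (3), the resulting bound on $\Psi_\pi(R)$ is continuous in $T(\pi)$. This proves the general formula. Under symmetric scan noise,
$$d_s(0,\emptyset)=d_s(1,\emptyset)=\phi(s)=f(s)-\delta\theta s,$$
and (12) and (13) apply.

(ii) Put $\mu=1-2\delta$. Let $\ell(u,h)$ be the number of symbols of $h$ equal to $u$, minus the number different from $u$. Then
$$\phi_s(u,h)=f(s\ell)\le\ell f(s),$$
by concavity and because $\ell$ is an integer. Each query raises $\ell$ by $\mu$ on average, so (4) gives $\Phi_\pi(s)\le\mu f(s)T(\pi)$. With (12), this proves the upper bound.

For the lower bound, take $w=0$, $b(\emptyset)=\mu$ and $b=0$ elsewhere. Take $c_u(h)=\mu$ if $|h|<K$ and $\ell$ has not reached $1$ along $h$, and $c_u(h)=0$ otherwise. The time to reach $1$ has mean $1/\mu$. Hence $T(\pi)\le1$, $\Gamma(\pi)=\mu C\ge R$, and $\Phi_\pi(s)\to\mu f(s)$ as $K\to\infty$. Now apply (12).

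(iii) Here $H=O(1)$ and $\lambda_k=\kappa L-a\log k+O(1)$. Let $t=\kappa L/(a\phi(1/a))$. Taking $s=1/a$ shows that the zero plan padded by $t+O(1)$ is feasible.

Conversely, let $r=t\phi(1/a)-t\phi'(1/a)/a$. The function $\phi$ is concave and nondecreasing on $[0,1]$. So $0\le r\le\kappa L/a\le L$, and $t\phi(s)\le r+st\phi'(1/a)$ for all $s$. A plan of cost at most $t-\eta L$ has $\Phi_\pi(s)\le t\phi(s)-s\eta IL$. At $k=\lceil e^r\rceil$ this gives
$$\Psi_\pi(\log k)\le t\phi'(1/a)-\eta IL=\lambda_k-\eta IL+O(1),$$
so the plan is infeasible for large $m$. ∎

### E. Proof of Theorem 3

Let $\kappa=E/R$. By (13), the second term of the minimum equals
$$\theta\big(\delta_{GV}((1-\alpha)R)-\delta\big)-\alpha R.\tag{14}$$

*Converse.* Take strategies with error at most $\epsilon$ and $\mathbb E(Q)\le L/R+o(L)$. The attacker can simulate the answers to UID queries and repeated queries, so we may assume that neither occurs.

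Given $\mathbf U$ and the seed, the strategy is a feedback code for the BSC($\delta$), with input $U_{Jg}$ when $g$ is queried. Its conditional error probability is at most $\epsilon L$, except with probability $1/L$. Lemma 1 gives $1/R\ge1/C+\kappa/C_1$, that is, $E\le C_1(1-R/C)$.

Next take $\tau=\lceil(1+\eta)L/R\rceil$. By Markov's inequality, $P(Q\le\tau)$ is bounded away from zero. Outside an event of vanishing probability, $Q\le\tau$ implies that $\delta Q+o(L)$ responses differ from the victim's scanned entries. In that case $\hat\Phi(s)\le\tau\phi(s)+s\cdot o(L)$.

Now $\log M=\alpha L+o(L)$. Proposition 1 with $k=m$, together with (12), gives
$$\tau\theta\Big(\delta_{GV}\Big(\frac{(1-\alpha)L+o(L)}{\tau}\Big)-\delta\Big)\ge(\kappa+\alpha)L-o(L).$$
Divide by $\tau$, let $m\to\infty$, and then let $\eta\to0$. This bounds $E$ by (14).

*Achievability.* Let $E$ be below the stated minimum. Choose $\alpha'\in(0,\alpha)$ such that $E$ is below (14) with $\alpha'$ in place of $\alpha$. Choose $\eta>0$ with $E<C_1(1-(1+\eta)R/C)$. Put
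$$t=\lfloor L/R\rfloor,\qquad t_1=\lceil(1+\eta)L/C\rceil,\qquad r=(1-\alpha')L,\qquad\rho(i)=i\,\delta_{GV}(r/i).$$
For $i\ge t_1$, (12) gives $\theta\rho(i)=\max_{0<s\le 1}(if(s)-r)/s$. Hence $\rho(i+1)\le\rho(i)+1/2$.

Query $t_1$ groups, and let $j^*$ maximize the information value. Let $\Delta_j(i)$ count the disagreements between the first $i$ responses and the entries of user $j$. At each time $i=t_1,\dots,t$, add every $j\ne j^*$ with $\Delta_j(i)\le\rho(i)$ to a permanent watch list.

If $i<t$, open a new batch of $\lfloor n/(2t)\rfloor$ groups. Query its first group in which every listed user differs from $j^*$. If there is none, query the first group of the batch. After $t$ queries, run Step 3 of Section III.

As in Appendix B, the error probability is at most $\epsilon$, and whp $j^*=J$ and $\Omega\le1$ at time $t_1$. We again analyze the run that uses $J$ in place of $j^*$. It suffices to show that whp, at time $t$,
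$$\Omega=\sum_{j\ne J}e^{-\theta(\Delta_j(t)-\Delta_J(t))}\le\epsilon/2.$$

The choice within a batch reads only the entries of $J$ and of the listed users. So up to the time when $j$ is listed, $\Delta_j$ coincides with a process $\tilde\Delta_j$ whose increments are independent fair bits. The Chernoff bound gives $P(\tilde\Delta_j(i)\le\rho(i))\le e^{-r}$. The final list therefore has mean size at most $tm^{\alpha'}$, and size at most $L^2m^{\alpha'}$ whp.

For a list of that size, a new batch lacks a suitable group with probability at most
$$\exp\big(-\lfloor n/(2t)\rfloor2^{-L^2m^{\alpha'}}\big)=o(1/L).$$
So whp every batch has one. Also whp, every interval of $i$ queries contains $\delta i+O(L^{2/3})$ responses that differ from the victim's entries. We split $\Omega$ into three parts.

1. *Users listed at time $t_1$.* They differ from $J$ in every later query. Their total is at most $e^{-C_1(t-t_1)+o(L)}$.

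2. *Users listed at a time $i>t_1$.* They have $\Delta_j(i)>\rho(i-1)$. Afterwards $\Delta_j$ gains $(1-\delta)(t-i)-o(L)$, while $\rho$ gains at most $1/2$ per step. So $\Delta_j(t)\ge\rho(t)-o(L)$, and their total is at most $m^{\alpha'}e^{-\theta(\rho(t)-\delta t)+o(L)}$.

3. *Users never listed.* They have $\Delta_j(t)=\tilde\Delta_j(t)>\rho(t)$. Take $s\in(0,1]$ with $tf(s)-r=s\theta\rho(t)$. Then
$$\mathbb E\big[e^{-\theta\tilde\Delta_j(t)}\mathbb 1(\tilde\Delta_j(t)>\rho(t))\big]\le e^{-(1-s)\theta\rho(t)-tf(s)}=e^{-\theta\rho(t)-r}.$$
By Markov's inequality, whp their total obeys the same bound as in part 2.

By the choice of $\eta$ and $\alpha'$, all three parts are $o(\epsilon)$. Hence $\mathbb E(Q)\le L/R+o(L)$. ∎
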